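\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate,xspace}

\newcommand{\ATA}{OCATA\xspace}
\newcommand{\TATA}{TOCATA\xspace}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Lw}{L^\omega}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bP}{\mathbf{\Pi}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\Grid}{\mathit{Grid}}
\newcommand{\Col}{\mathit{Col}}
\newcommand{\Wk}{\mathit{Wk}}
\newcommand{\nm}[1]{\mathsf{#1}}

\title{On complementing one-clock alternating timed automata over
  infinite words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

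\begin{document}
\maketitle

\begin{abstract}
  Brihaye, Estiévenart and Geeraerts showed that \emph{one-clock
  alternating timed automata} (\ATA) with Büchi acceptance can be
  complemented when they are \emph{tree-like} (\TATA). We prove the
  converse: the complement of an \ATA language is an \ATA language only
  if a \TATA accepts it. More generally, from any two \ATA with disjoint
  languages one can compute a \TATA that separates them. No computable
  function bounds the size of the smallest separator, even for
  complementary automata. Given a nondeterministic one-clock Büchi timed
  automaton, it is undecidable whether an \ATA accepts its complement,
  and no computable function bounds the size of the smallest such \ATA
  when there is one. Our characterisation fails with two clocks and,
  unlike a Büchi tree language, an \ATA language can be Borel without
  being complementable.
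\end{abstract}

\section{Introduction}
To check a system against a property by the \emph{automata-based
approach}, one needs an automaton for the behaviours that violate the
property. When the property is itself given as an automaton, this calls
for \emph{complementation}, which is not available for timed automata
\cite{AD94}. \emph{One-clock alternating timed automata} (\ATA)
\cite{LW08,OW07} solve the problem over finite words: they are
complemented by exchanging conjunctions with disjunctions and accepting
with non-accepting locations, and their emptiness problem is decidable.
They have since served as a basis for algorithms and tools for the logics
MTL and MITL \cite{BEG13,BGHM17,BSV25}.

Over infinite words, the same exchange turns a Büchi condition into a
co-Büchi condition. To get around this, Brihaye, Estiévenart and
Geeraerts \cite{BEG14} singled out the \emph{tree-like} \ATA (\TATA), in
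which a branch can switch only a bounded number of times between
accepting and non-accepting locations. They proved that \TATA are closed
under complement and that they capture all MTL formulas. Their
condition is syntactic, and it invites a question that, as far as we
know, has not been raised: \emph{is being tree-like the only reason why
an \ATA can be complemented?}

Without time, tree-like automata are known as \emph{weak} automata
\cite{MSS86}, and the question is well understood. On words, every
alternating Büchi automaton has a weak equivalent of quadratic size
\cite{KV01}. On trees, Rabin proved that a language is weak iff it and
its complement are both Büchi languages \cite{R70}. The weak automaton
can be taken polynomial in the two nondeterministic Büchi automata
\cite{KV99}. Moreover, a Büchi tree language is weak iff it is Borel, and
this is decidable \cite{SW16}. These proofs use a finite state space, to
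bound the width of a run or to find a loop in it, whereas an \ATA can
maintain arbitrarily many clock values at once. In the timed setting,
acceptance conditions have mostly been compared through the emptiness
problem \cite{ADOW05,OW06,PW12}. Finkel \cite{F06} showed that one cannot
decide whether the complement of a timed automaton is accepted by a timed
automaton. His proof uses the language `no two $a$'s are one time unit
apart', which is no obstacle to an \ATA.

In this paper we answer the question, and we show that the other untimed
facts above all fail for \ATA. In Section~\ref{sec:sep}, we prove that
any two disjoint \ATA languages are separated by a \TATA, which can be
computed (Theorem~\ref{thm:sep}). Hence \TATA accept \emph{exactly} the
\ATA languages whose complement is an \ATA language. Allowing a Büchi
timed automaton with any number of clocks for the complement adds no
further language. The separator follows the idea of Rabin's construction,
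and a well-quasi-order replaces his pumping argument. (Well-quasi-orders
have been used for separation in \cite{CLM18}, for untimed finite words.)
In Section~\ref{sec:grids}, we show that the characterisation fails with
two clocks, and that there are Borel \ATA languages that no \TATA accepts
(Theorem~\ref{thm:limits}). Finally, in Section~\ref{sec:cost}, we show
that there is no computable bound on the cost of turning a complementary
pair of \ATA into a \TATA (Theorem~\ref{thm:depth}), nor on the size of
the smallest \ATA for the complement of a complementable one. We also
show that complementability is undecidable. The last two results hold
already for nondeterministic one-clock inputs (Theorem~\ref{thm:compl}).

\section{Preliminaries}
\paragraph{Basic notions.} A \emph{timed word} over a finite alphabet
$\Sigma$ is a sequence
$\theta=(\sigma_1,\tau_1)(\sigma_2,\tau_2)\ldots$ of \emph{events}, with
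$\sigma_i\in\Sigma$ and real timestamps
$0=\tau_0\leq\tau_1\leq\tau_2\leq\cdots$. Words are infinite unless
stated otherwise. As in \cite{BEG14}, time need not diverge; see
Remark~\ref{rem:zeno} for the other convention. We write $\overline K$
for the complement of a language $K$. A \emph{renaming} of $K$ is its
image under a map between finite alphabets, applied to each event.

\paragraph{Alternating timed automata.} An \ATA
$\Aa=(\Sigma,L,\ell_0,F,\delta)$ has a finite set $L$ of locations, an
initial location $\ell_0$ and accepting locations $F\subseteq L$. Each
$\delta(\ell,\sigma)$ is built with $\wedge$ and $\vee$ from the
constants $\top,\bot$, the atoms $\ell'$ and $x.\ell'$ for $\ell'\in L$,
and the constraints $x\bowtie c$ for $c\in\N$ and
${\bowtie}\in\{<,\leq,\geq,>\}$. We write $x=c$ for
$x\leq c\wedge x\geq c$. The \emph{size} of $\Aa$ is the length of its
description. A \emph{state} is a pair $(\ell,v)$ with $v\geq0$, and a
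\emph{configuration} is a finite set of states.

The semantics of $\Aa$ on $\theta$ is a game between Eve and Adam. A
\emph{position} $(\ell,v,i)$ consists of a state and an \emph{index}
$i\in\N$. A \emph{round} from this position goes as follows. The
constraints of $\delta(\ell,\sigma_{i+1})$ are evaluated at
$v'=v+\tau_{i+1}-\tau_i$, and the constants are simplified away. If the
result is $\top$ (resp.\ $\bot$), the play ends and Eve (resp.\ Adam)
wins. Otherwise Eve resolves the remaining disjunctions and Adam the
remaining conjunctions. The atom $\ell'$ leads to $(\ell',v',i+1)$, and
the atom $x.\ell'$ to $(\ell',0,i+1)$. Eve wins an infinite play iff it
visits $F$ infinitely often. The language $\Lw(\Aa)$ contains the words
on which she has a winning strategy from $(\ell_0,0,0)$. These games are
finitely branching and positionally determined \cite{Z98}, so $\Lw(\Aa)$
is also the language defined by the $Id$-runs of \cite{BEG14}. Automata
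with several clocks are defined in the same way.

An \ATA is \emph{nondeterministic} (resp.\ \emph{universal}) if the
simplified formulas never contain $\wedge$ (resp.\ $\vee$). Up to
replacing $\top$ by an accepting sink, nondeterministic \ATA are the
one-clock Büchi timed automata. \ATA are closed under union and
intersection, by means of a fresh initial location. We call an \ATA
language \emph{complementable} if its complement is an \ATA language.

The \emph{dual} $\Aa^C$ is obtained by exchanging $\wedge$ with $\vee$,
$\top$ with $\bot$ and $F$ with $L\setminus F$, and by negating the
constraints.

\begin{lemma}\label{lem:dual}
  If no play of $\Aa$ on $\theta$ from $(\ell_0,0,0)$ visits both $F$
  and $L\setminus F$ infinitely often, then exactly one of $\Aa$ and
  $\Aa^C$ accepts $\theta$.
\end{lemma}
\begin{proof}
  The two games have the same plays, with the roles of the players
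  exchanged. By hypothesis, the winner of each play is exchanged too. We
  conclude by determinacy.\qed
\end{proof}

\paragraph{Tree-like automata.} An automaton is \emph{tree-like} if its
locations can be partitioned into \emph{levels} $L_1,\ldots,L_d$ such
that each level is included in $F$ or disjoint from $F$, and the
transitions from $L_j$ mention only locations of $L_1\cup\cdots\cup L_j$.
The least such $d$ is its \emph{depth}. A \TATA is a tree-like \ATA. (In
\cite{BEG14} the levels are partially ordered; we take a linear
extension.) \TATA are closed under union and intersection. By
Lemma~\ref{lem:dual} they are closed under complement, as was shown in
\cite{BEG14}.

\paragraph{Borel classes.} Let $\bP_0$ contain the languages defined by
finite Boolean combinations of conditions $\sigma_i=a$ and
$\tau_j-\tau_i\bowtie c$, with $c\in\N$. Let $\bS_{n+1}$ contain the
countable unions of sets in $\bP_n$, and $\bP_{n+1}$ their complements.
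Both classes contain all finite Boolean combinations of sets in $\bP_n$.
A language is \emph{Borel} if it lies in the $\sigma$-algebra generated
by $\bP_0$. The next bound is proved as it is for trees \cite{DM07}.

\begin{lemma}\label{lem:borel}
  The language of a tree-like automaton of depth $d$, with any number of
  clocks, is in $\bS_d\cup\bP_d$.
\end{lemma}
\begin{proof}
  Describe a position $p$ by its location, its index, and the index of
  the last reset of each clock. This description does not depend on the
  word, and the moves from $p$ depend on finitely many $\bP_0$
  conditions. Let $K_p$ be the set of words on which Eve wins from $p$.
  We show, by induction on the level $j$ of $p$, that $K_p\in\bS_j$ if
  this level is non-accepting, and $K_p\in\bP_j$ otherwise.

  In the first case, $\theta\in K_p$ iff Eve can force the play to end in
  her favour or to reach a position $p'$ of a lower level with
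  $\theta\in K_{p'}$. By König's lemma, this holds iff she can do so
  within $k$ rounds, for some $k$. For fixed $k$, the condition is a
  finite Boolean combination of $\bP_0$ sets and of sets $K_{p'}$. Hence
  $K_p\in\bS_j$. In the second case, the same argument applies to
  Adam.\qed
\end{proof}

\section{\TATA: the complementable \ATA\label{sec:sep}}
In this section, we associate with each \ATA $\Aa$ a sequence of \TATA
that over-approximate its language. We then prove that this sequence
eventually avoids every \ATA language disjoint from $\Lw(\Aa)$.

\paragraph{From \ATA to \TATA.} We modify the game of $\Aa$ in the spirit
of \cite{R70,KV99}. Adam may, at a moment of his choice, \emph{challenge}
Eve to reach $F$. Once she has done so he may challenge her again, but
only $n$ times in total.

Formally, $\Aa^{(n)}$ has locations $L\times\{0,\ldots,2n\}$ and initial
location $(\ell_0,2n)$, and $(\ell,k)$ is accepting iff $k$ is even. For
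a formula $\gamma$, let $\gamma[k]$ be obtained by replacing each
location $\ell'$ with $(\ell',k-1)$ if $k$ is odd and $\ell'\in F$, and
with $(\ell',k)$ otherwise. Resets are kept. The transitions are
\[
  \delta^{(n)}((\ell,k),\sigma)=
  \begin{cases}
    \delta(\ell,\sigma)[k]\wedge\delta(\ell,\sigma)[k-1]
      &\text{if $k$ is even and $k>0$,}\\
    \delta(\ell,\sigma)[k]&\text{otherwise.}
  \end{cases}
\]
This is a \TATA of depth at most $2n+1$.

\begin{example}\label{ex:div}
  Let $\Dd$ have locations $\ell_0,\ell_1$, with $F=\{\ell_1\}$ and all
  transitions equal to $(x<1\wedge\ell_0)\vee(x\geq1\wedge x.\ell_1)$. It
  accepts the words on which time diverges, and it is not tree-like. The
  \TATA $\Dd^{(1)}$ accepts the same language: if time converges, Adam
  waits for the last visit to $\ell_1$ and then challenges Eve.
\end{example}

Fix a word $\theta$, and consider only the positions of $\Aa$ that are
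reachable from the initial one. There are finitely many of each index.
For a set $Y$ of positions, let $\Pre(Y)$ contain the positions from
which Eve can, in one round, win or reach $Y$. Let $\Reach(Y)$ contain
those from which she can force the play to end in her favour or to reach,
after at least one round, a position of $Y$ with an accepting location.
Both operators are monotone, and $\Pre(\Reach(Y))\subseteq\Reach(Y)$. Let
$W_0,W_1,\ldots$ be, successively, the largest sets such that
\begin{equation}\label{eq:W}
  W_0\subseteq\Pre(W_0),\qquad
  W_{j+1}\subseteq\Pre(W_{j+1})\cap\Reach(W_j).
\end{equation}
By induction on $j$, Eve wins in $\Aa^{(n)}$ from $((\ell,2j),v,i)$ iff
$(\ell,v,i)\in W_j$, and from $((\ell,2j+1),v,i)$ iff
$(\ell,v,i)\in\Reach(W_j)$. In particular, $\Aa^{(n)}$ accepts $\theta$
iff $(\ell_0,0,0)\in W_n$.

The second item of the next lemma is the rank argument of \cite{KV01}. It
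will be used in Section~\ref{sec:cost}.

\begin{lemma}\label{lem:unfold}
  Let $\Aa$ be an \ATA and $n\in\N$.
  \begin{enumerate}[(i)]
  \item $\Lw(\Aa)\subseteq\Lw(\Aa^{(n+1)})\subseteq\Lw(\Aa^{(n)})$.
  \item If at most $n$ positions of each index are reachable in the game
    of $\Aa$ on $\theta$, then $\theta\in\Lw(\Aa^{(n)})$ implies
    $\theta\in\Lw(\Aa)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) We have $W_1\subseteq W_0$, hence $W_{j+1}\subseteq W_j$ for all
  $j$ by monotonicity. Eve's winning region $W$ in $\Aa$ satisfies
  $W\subseteq\Pre(W)\cap\Reach(W)$, hence $W\subseteq W_j$ for all $j$.

  (ii) Let $p\in W_j\setminus W_{j+1}$ have index $i$. Suppose that $W_j$
  and $W_{j+1}$ have the same positions of index $i+1$. As
  $p\in\Pre(W_j)$, we get
  \[p\in\Pre(W_{j+1})\subseteq\Pre(\Reach(W_j))\subseteq\Reach(W_j),\]
  which contradicts the maximality of $W_{j+1}$. So a nonempty difference
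  $W_j\setminus W_{j+1}$ contains a position of every sufficiently large
  index. These differences are disjoint, hence one of them is empty for
  some $j\leq n$. Then $W_j\subseteq\Reach(W_j)$, so Eve wins in $\Aa$
  from all of $W_j$, which contains $W_n$.\qed
\end{proof}

\paragraph{A compactness property.} An \emph{$n$-block word} is a finite
timed word cut into $n$ nonempty consecutive blocks. On such a word, we
play the game of $\Aa$ with two extra rules. Eve loses as soon as the
play completes a block in which no round led to an accepting location.
She wins if the play completes all blocks without this happening. A state
$(\ell,v)$ \emph{passes} the word if Eve wins from $(\ell,v,0)$. For a
configuration $C$, let $\rho(C)\in\N\cup\{\infty\}$ be the supremum of
the $n$ such that some $n$-block word is passed by all states of $C$.

The ends of blocks play the role of the breakpoints of \cite{MH84}. The
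following lemma says that arbitrarily many breakpoints, obtained on
unrelated words, yield infinitely many on a single word. We use the
well-quasi-order of \cite{LW08,OW07}. The argument is of a kind familiar
from faulty machines; compare the co-r.e.\ bound on nonemptiness for
one-register automata in \cite{DL09}.

\begin{lemma}\label{lem:compact}
  If $\rho(C)=\infty$, there is an infinite timed word on which Eve wins
  from $(\ell,v,0)$ for every $(\ell,v)\in C$.
\end{lemma}
\begin{proof}
  \emph{Step 1: an order on configurations.} Let $c$ bound the constants
  of $\Aa$. Given a configuration $D$, let $f_0=0$, and let
  $f_1<\cdots<f_k$ be the nonzero fractional parts of those of its values
  that are at most $c$. Put
  \begin{align*}
    P_i&=\{(\ell,z)\mid z\in\N,\ z+f_i\leq c,\ (\ell,z+f_i)\in D\},\\
    P_\infty&=\{\ell\mid(\ell,v)\in D\text{ for some }v>c\}.
  \end{align*}
  Using primes for the data of $D'$, write $D\sqsubseteq D'$ if
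  $P_0=P'_0$, $P_\infty=P'_\infty$, and there are
  $1\leq j_1<\cdots<j_k\leq k'$ with $P_i=P'_{j_i}$ for $1\leq i\leq k$.
  The sets $P_i$ and $P_\infty$ range over finite sets. By Higman's lemma
  \cite{H52}, every infinite sequence $D_1,D_2,\ldots$ therefore has
  $D_a\sqsubseteq D_b$ for some $a<b$.

  \emph{Step 2: if $D\sqsubseteq D'$, then $\rho(D)\geq\rho(D')$.} Take
  an increasing bijection $g$ of $[-1,0]$ with $g(-f'_{j_i})=-f_i$ for
  all $i$, and extend it to $\R$ by $g(t+1)=g(t)+1$. For all reals $s,t$
  and all integers $z$,
  \begin{equation}\label{eq:g}
    t-s\bowtie z\iff g(t)-g(s)\bowtie z.
  \end{equation}
  Let $w$ be an $n$-block word passed by all states of $D'$, and let
  $g(w)$ be obtained by applying $g$ to its timestamps. For each
  $(\ell,v)\in D$ there is $(\ell,v')\in D'$ such that either
  $-v=g(-v')$, or both $v$ and $v'$ exceed $c$. The clock value at time
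  $t$ is $t-s$, where $s$ is the time of the last reset, or the opposite
  of the initial value if there has been no reset. By \eqref{eq:g}, all
  constraints evaluate alike in the game from $(\ell,v)$ on $g(w)$ and in
  the game from $(\ell,v')$ on $w$. So all states of $D$ pass $g(w)$.

  \emph{Step 3: the finite values of $\rho$ are bounded.} Otherwise there
  is a sequence with $\rho(D_1)<\rho(D_2)<\cdots$, which contradicts
  Steps~1 and~2. Let $m$ be a bound.

  \emph{Step 4: construction of the word.} As $\rho(C)=\infty$, all
  states of $C$ pass some $(m+2)$-block word. Fix a winning strategy from
  each of them. Let $w_1$ be the first block, and let $C_1$ be the finite
  set of states in which plays consistent with these strategies stand at
  the end of $w_1$. All states of $C_1$ pass the remaining $m+1$ blocks,
  shifted back by the last timestamp of $w_1$. Thus $\rho(C_1)>m$, that
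  is, $\rho(C_1)=\infty$. Repeating the argument gives
  $w_2,C_2,w_3,C_3,\ldots$ Concatenate the $w_k$, each shifted by the
  last timestamp of the part that precedes it, and let Eve use the
  corresponding strategies on each block. Every play then ends in her
  favour or visits $F$ in every block.\qed
\end{proof}

\paragraph{Separation and complementation.} We can now prove the main
result.

\begin{theorem}\label{thm:sep}
  Given \ATA $\Aa$ and $\Bb$ with $\Lw(\Aa)\cap\Lw(\Bb)=\emptyset$, one
  can compute $n$ such that $\Lw(\Aa^{(n)})\cap\Lw(\Bb^{(n)})=\emptyset$.
  In particular, the language of the \TATA $\Aa^{(n)}$ contains
  $\Lw(\Aa)$ and is disjoint from $\Lw(\Bb)$.
\end{theorem}
\begin{proof}
  We work in the disjoint union of $\Aa$ and $\Bb$. Let $C_0$ consist of
  the two initial states. By Lemma~\ref{lem:compact}, $\rho(C_0)$ is
  finite. Let $n>\rho(C_0)$, and suppose that $\Aa^{(n)}$ and $\Bb^{(n)}$
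  both accept $\theta$. Define the sets $W_j$ on the positions reachable
  from the two initial ones. Both initial positions are in $W_n$.

  We choose indices $0=i_0<i_1<\cdots<i_n$. Suppose that $i_k$ is chosen,
  with $k<n$. The set $W_{n-k}$ has finitely many positions of index
  $i_k$, and they all belong to $\Reach(W_{n-k-1})$. By König's lemma
  there is $i_{k+1}>i_k$ such that, from each of them and by index
  $i_{k+1}$, Eve can win or reach a later position of $W_{n-k-1}$ with an
  accepting location. From there, by \eqref{eq:W}, she can stay in
  $W_{n-k-1}$ until index $i_{k+1}$, unless she wins first. Chaining
  these strategies shows that both states of $C_0$ pass the prefix of
  $\theta$ whose blocks end at $i_1,\ldots,i_n$. This contradicts
  $n>\rho(C_0)$.

  It remains to find such an $n$. Encode an $n$-block word by marking the
  last event of each block. The $n$-block words passed by both states of
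  $C_0$ are accepted by an \ATA over finite words: one copy checks that
  there are $n$ marks, the last of them on the last event, and each copy
  of $\Aa$ or $\Bb$ records in one bit whether it has entered $F$ in the
  current block. Emptiness of \ATA over finite words is decidable
  \cite{LW08,OW07}. So we can test whether $\rho(C_0)\geq n$ for
  $n=1,2,\ldots$, and stop at the first negative answer.\qed
\end{proof}

\begin{corollary}\label{cor:char}
  For every \ATA $\Aa$, the following are equivalent:
  \begin{enumerate}[(i)]
  \item $\Lw(\Aa)$ is accepted by a \TATA;
  \item $\Lw(\Aa)$ is complementable;
  \item the complement of $\Lw(\Aa)$ is a renaming of an \ATA language;
  \item $\Lw(\Aa)=\Lw(\Aa^{(n)})$ for some $n$.
  \end{enumerate}
  They hold in particular if a Büchi timed automaton, with any number of
  clocks, accepts the complement of $\Lw(\Aa)$.
\end{corollary}
\begin{proof}
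  The implications
  (iv)$\Rightarrow$(i)$\Rightarrow$(ii)$\Rightarrow$(iii) are clear.
  Suppose that the complement is $h(\Lw(\Bb))$, and let $\Aa_h$ act on
  each letter $a$ as $\Aa$ acts on $h(a)$. Then $\Lw(\Aa_h)$ is disjoint
  from $\Lw(\Bb)$. By Theorem~\ref{thm:sep}, so is
  $\Lw(\Aa_h^{(n)})=h^{-1}(\Lw(\Aa^{(n)}))$ for some $n$. Hence
  $\Lw(\Aa^{(n)})\subseteq\Lw(\Aa)$, and (iv) follows from
  Lemma~\ref{lem:unfold}.

  Finally, write the runs of a Büchi timed automaton as timed words over
  its set of transitions. An \ATA recognises the accepting runs, using
  one copy to check the sequence of locations and one copy per clock to
  check the constraints on that clock. The language of the timed
  automaton is a renaming of this \ATA language.\qed
\end{proof}

\begin{remark}\label{rem:zeno}
  Suppose that only time-divergent words are admitted. Intersecting $\Bb$
  with the automaton $\Dd$ of Example~\ref{ex:div} shows that disjoint
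  languages are still separated by a computable $\Aa^{(n)}$, so
  Corollary~\ref{cor:char} still holds. The negative results below hold
  too, since their proofs use only time-divergent words.
\end{remark}

\section{Grids and the limits of the characterisation\label{sec:grids}}
We now introduce a family of timed words on which one clock can store an
unbounded amount of information forever. They provide all our
counterexamples and lower bounds.

\paragraph{Grids.} The alphabet consists of some \emph{separators}, some
\emph{walls}, and two further letters $o$ and $e$. A timed word is a
\emph{grid} if:
\begin{enumerate}[(G1)]
\item its timestamps are strictly increasing;
\item there is a separator at every time in $\N$, and at no other time;
\item whenever there is a wall at time $t$, there is a wall at time
  $t+1$.
\end{enumerate}
An event at time $t$ lies in \emph{row} $\lfloor t\rfloor$ and in
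\emph{column} $t-\lfloor t\rfloor$. The \emph{width} of a grid is the
number, possibly infinite, of columns that contain a wall. By (G3), it is
also the supremum of the numbers of walls in the rows.

The set $\Grid$ of all grids is accepted by a universal \TATA. One copy
checks (G1). Another checks that the first event is a separator at time
$0$, resets $x$ at each separator, and requires $x=1$ at later separators
and $x<1$ at other events. Each wall starts a copy that waits while $x<1$
and then requires a wall with $x=1$. All these locations are accepting.
Finally, each event starts a copy that waits for a separator in a
non-accepting location.

A \emph{frame} of width $n\geq1$ is a grid in which every row consists of
its separator and of $n$ walls, in the columns
$\frac1{n+2},\ldots,\frac n{n+2}$. A \emph{filling} of a frame is a grid
obtained from it by inserting events labelled $o$ or $e$.

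\paragraph{A game on grids.} In the following \ATA $\Gg$, the players
take turns at holding a column, and whoever holds one forever loses. The
holder may leave at an event $e$ of the column. The opponent must then
hold the column of the event that follows the next wall.

The locations are $\nm{init}$, which is initial, and $\nm{hop}_p$,
$\nm{land}_p$, $\nm{hold}_p$ for $p\in\{E,A\}$. Those with $p=A$ are
accepting. We let $\delta(\nm{init},\sigma)=\nm{land}_E$. On a separator,
the transitions from $\nm{hop}_p$ and $\nm{land}_p$ are $\bot$. In all
other cases,
\begin{align*}
  \delta(\nm{hop}_p,\sigma)&=\nm{land}_p\text{ if $\sigma$ is a wall, and }
    \nm{hop}_p\text{ otherwise},\\
  \delta(\nm{land}_p,\sigma)&=x.\nm{hold}_p,\\
  \delta(\nm{hold}_p,\sigma)&=(x<1\wedge\nm{hold}_p)\vee
    (x=1\wedge\gamma_{p,\sigma}),
\end{align*}
where $\gamma_{E,e}=x.\nm{hold}_E\vee\nm{hop}_A$,
$\gamma_{A,e}=x.\nm{hold}_A\wedge\nm{hop}_E$, and
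$\gamma_{p,\sigma}=x.\nm{hold}_p$ for $\sigma\neq e$.

\begin{lemma}\label{lem:finite}
  Every grid of finite width is accepted by exactly one of $\Gg$ and
  $\Gg^C$.
\end{lemma}
\begin{proof}
  Consider an infinite play. While it stays in $\nm{hold}_p$, all resets
  take place in one column. When it leaves, it does so at an event of
  that column, passes a wall, and enters the other $\nm{hold}$ location
  later in the same row. So the held column increases, and moves past the
  column of a wall. This can happen only finitely often. The play thus
  eventually stays in one location, and Lemma~\ref{lem:dual} applies.\qed
\end{proof}

With $n$ walls, $\Gg$ can evaluate $n$ alternating quantifiers. This is a
timed counterpart of Skurczyński's tree languages \cite{S93}.

\begin{lemma}\label{lem:hard}
  Let $\Phi$ be a frame of width $n$, and let $K$ be a language that
  contains the same fillings of $\Phi$ as $\Lw(\Gg)$. Then
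  $K\notin\bP_n$. Hence every tree-like automaton for $K$, with any
  number of clocks, has depth at least $n$.
\end{lemma}
\begin{proof}
  The Borel hierarchy of the Cantor space $\{0,1\}^\omega$ is strict
  \cite[Theorem~22.4]{K95}, so this space has a subset $X$ in
  $\bS^0_n\setminus\bP^0_n$. There are clopen sets $X_s$, for
  $s\in\N^n$, such that
  \[
    y\in X\iff\exists m_1\,\neg\exists m_2\cdots\neg\exists m_n:\
    y\in X_{m_1\cdots m_n}.
  \]
  For $|s|<n$, let $X_s$ be the whole space. Let $s_0,s_1,\ldots$
  enumerate without repetition the sequences of natural numbers of length
  at most $n$, each after its proper prefixes. Assign to $s_j$ the column
  \[\kappa_j=\frac{|s_j|+1/(j+2)}{n+2}.\]
  For $y\in\{0,1\}^\omega$, let $\theta_y$ be the filling of $\Phi$ that
  has, in row $r$, one additional event in each of the columns
  $\kappa_0,\ldots,\kappa_r$. The event in column $\kappa_j$ is labelled
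  $e$ if $s_r=s_jm$ for some $m\in\N$ and $y\in X_{s_r}$. Otherwise it is
  labelled $o$. Note that in row $r$, the event that follows wall number
  $|s_r|$ lies in column $\kappa_r$, where the separator counts as wall
  number $0$.

  Suppose that a player starts holding $\kappa_j$ in row $j$, as Eve does
  for $j=0$. This column has an event in every later row. The player can
  leave it exactly in the rows $r$ such that $s_r=s_jm$ for some $m$ and
  $y\in X_{s_r}$, and all these rows come after row $j$. The opponent
  then starts holding $\kappa_r$ in row $r$. Staying forever loses. So
  the holder of the column of $s$ loses if $|s|=n$. If $|s|<n$, the
  holder wins iff there is $m$ such that $y\in X_{sm}$ and the holder of
  the column of $sm$ loses. Therefore $\theta_y\in\Lw(\Gg)$ iff $y\in X$.

  The timestamps of $\theta_y$ do not depend on $y$, and each letter
  depends on a clopen condition. Under $y\mapsto\theta_y$, the preimage
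  of a set in $\bP_0$ is thus clopen, and that of a set in $\bP_n$ is in
  $\bP^0_n$. The preimage of $K$ is $X$, so $K\notin\bP_n$. The last
  claim follows from Lemma~\ref{lem:borel}.\qed
\end{proof}

\paragraph{Grids of infinite width.} Let $U$ be the set of these grids.
We recognise it with an idea from \cite{ADOW05}. A nondeterministic \ATA
$\Ii$ chooses a direction, left or right, and selects an infinite
sequence of walls, resetting its clock at each of them. From one selected
wall to the next, it either \emph{stays}, by selecting the wall exactly
one time unit later, or \emph{moves}. A move to the right selects a later
wall of the same row. A move to the left selects a wall of the next row,
less than one time unit later. The automaton is in an accepting location
just after each move, and only then.

If $\Ii$ accepts a grid, it visits infinitely many columns of walls.
Conversely, a grid of infinite width has a strictly monotone infinite
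sequence of such columns. By (G3), $\Ii$ can stay in each of them until
the next has appeared, and then move there. Thus $U=\Grid\cap\Lw(\Ii)$.

Items (i) and (ii) below contrast with the theorem of \cite{SW16} on
trees. Item (iii) has an analogue on trees \cite{HMN09}.

\begin{theorem}\label{thm:limits}\hfill
  \begin{enumerate}[(i)]
  \item Some \ATA language in $\bP_2$ is not complementable.
  \item Some \ATA language is Borel but belongs to no $\bP_n$.
  \item There are two disjoint languages, each the complement of an \ATA
    language, that no \TATA separates.
  \item There is a language which, like its complement, is accepted by a
    two-clock alternating timed automaton with Büchi acceptance, but
    which no tree-like automaton with any number of clocks accepts.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (i) We take $U$. Conditions (G1)--(G3), and the condition that for all
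  $k$ some row has at least $k$ walls, are in $\bP_2$. If $U$ were
  complementable, $\Grid\setminus U$ would be an \ATA language disjoint
  from $\Lw(\Ii)$. By Theorem~\ref{thm:sep}, it would be disjoint from
  some $\Lw(\Ii^{(n)})$. But $\Ii^{(n)}$ accepts every frame of width
  $n+1$: Eve selects the leftmost wall, answers each challenge by moving
  one wall to the right, and stays otherwise.

  (ii) We take $K=U\cup(\Grid\cap\Lw(\Gg))$. By Lemma~\ref{lem:hard}, it
  is in no $\bP_n$. The set $\Grid_k$ of grids of width at most $k$ is a
  \TATA language, since one can count up to $k$ walls per row. By
  Lemma~\ref{lem:finite}, the complement of $K_k=\Grid_k\cap\Lw(\Gg)$ is
  $\overline{\Grid_k}\cup\Lw(\Gg^C)$. So $K_k$ is a \TATA language by
  Corollary~\ref{cor:char}, and it is Borel by Lemma~\ref{lem:borel}.
  Hence $K=U\cup\bigcup_kK_k$ is Borel.

  (iii) We take the grids of finite width that $\Gg$ accepts, and those
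  that it rejects. By Lemma~\ref{lem:finite}, their complements are
  $\overline{\Grid}\cup U\cup\Lw(\Gg^C)$ and
  $\overline{\Grid}\cup U\cup\Lw(\Gg)$. Lemma~\ref{lem:hard} applies, for
  every $n$, to any language that contains the first set and avoids the
  second.

  (iv) Let $R$ be the set of grids whose rows all have the same number of
  walls. A grid is in $R$ iff, for any two consecutive times $t<t'$ that
  carry a wall or a separator, there is no wall in $(t+1,t'+1)$. A
  tree-like automaton checks this with two clocks: it resets $x$ at $t$
  and $x'$ at $t'$, and forbids walls while $x>1$ and $x'<1$. Its dual
  accepts $\overline R$. By Lemma~\ref{lem:finite}, the two-clock
  languages $R\cap\Lw(\Gg)$ and $\overline R\cup\Lw(\Gg^C)$ are
  complementary. Lemma~\ref{lem:hard} applies to the first for every
  $n$.\qed
\end{proof}

\section{The cost of complementation\label{sec:cost}}
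With two clocks, we could forbid new walls. With one clock, we will force
each grid to certify, again and again, that its width is at most the
running time of a given machine.

Throughout this section, $M$ is a deterministic two-counter machine,
started with empty counters at a non-halting label $q_0$. We let
$N\in\{1,2,\ldots\}\cup\{\infty\}$ be the number of steps that it
performs. Whether $N$ is finite is undecidable. In particular, no
computable function of $M$ bounds $N$ for all halting machines.

\paragraph{Token programs.} We manipulate finite sets of tokens with
colours in $\Col=\{\nm c_1,\nm c_2,\nm f,\nm u,\nm r\}$. These stand for
the two counters, \emph{fuel}, \emph{used} and \emph{retired}. The
\emph{working} colours are $\Wk=\Col\setminus\{\nm r\}$. For colours
$a,b$ and $Z\subseteq\Col$, there are three \emph{operations}:
\begin{itemize}
\item $a\to b$ requires a token of colour $a$, and gives it colour $b$;
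\item $Z\Rightarrow b$ gives colour $b$ to all tokens with a colour in
  $Z$;
\item $Z?$ requires that no token has a colour in $Z$.
\end{itemize}
The program $P_M$ simulates $M$ repeatedly, with less and less fuel. This
is the standard way of taming insertion errors \cite{OW06,DL09}. Its
transitions are
\begin{gather*}
  \nm{start}\xrightarrow{\Col\Rightarrow\nm f}\nm{loop},\qquad
  \nm{loop}\xrightarrow{\Wk?}\nm{start},\qquad
  \nm{loop}\xrightarrow{\Wk\Rightarrow\nm f}\nm{pay}
    \xrightarrow{\nm f\to\nm r}q_0,\\
  q\xrightarrow{\{\nm f\}?}\nm{loop}\quad\text{and}\quad
  q\xrightarrow{\nm f\to\nm u}\bar q\quad
  \text{for each non-halting label $q$ of $M$,}
\end{gather*}
together with the following ones. If $q$ increments counter $i$ and goes
to $q'$, we add $\bar q\xrightarrow{\nm u\to\nm c_i}q'$. If $q$ goes to
$q'$ when counter $i$ is zero, and otherwise decrements it and goes to
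$q''$, we add $\bar q\xrightarrow{\{\nm c_i\}?}q'$ and
$\bar q\xrightarrow{\nm c_i\to\nm u}q''$. No transition leaves the
halting label.

A \emph{faulty run} begins in $\nm{start}$ with any tokens. At each step
it performs a transition and then gains any finite number of new tokens.

\begin{lemma}\label{lem:tokens}\hfill
  \begin{enumerate}[(i)]
  \item A faulty run that visits $\nm{start}$ infinitely often never has
    more than $N$ tokens.
  \item For each finite $n\leq N$, some nonempty run without gains leads
    from $\nm{start}$ with $n$ retired tokens back to the same situation.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Call \emph{weight} the number of working tokens. Call \emph{trial} a
  segment between two consecutive visits to $\nm{loop}$ that avoids
  $\nm{start}$. A trial changes the weight by $g-1$, where $g$ is the
  number of working tokens gained during it.

  (i) The number of tokens never decreases. If it exceeds $N$, then the
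  next visit to $\nm{start}$ is followed by a visit to $\nm{loop}$ with
  weight greater than $N$. To return to $\nm{start}$, the run must be in
  $\nm{loop}$ with weight $0$. So some trial begins with weight greater
  than $N$ and decreases it, and this trial gains no working token. It
  enters $q_0$ with at least $N$ fuel tokens and no other working token.
  It then follows $M$ exactly, spending one fuel token per step, and it
  cannot return to $\nm{loop}$ while fuel remains. So it reaches the
  halting label and blocks, a contradiction.

  (ii) Without gains, a trial that begins with weight $k$, where
  $1\leq k\leq n$, simulates $k-1<N$ steps of $M$ and returns to
  $\nm{loop}$. After $n$ trials all tokens are retired, and the run can
  go to $\nm{start}$.\qed
\end{proof}

\paragraph{From token programs to grids.} We now fix the alphabet, which
does not depend on $M$. The separators are the operations. A wall
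consists of a colour and of a bit, which says whether it is
\emph{flagged}. Let $V_M$ be the set of grids such that:
\begin{enumerate}[(V1)]
\item the separators label a path of $P_M$ from $\nm{start}$ that visits
  $\nm{start}$ infinitely often;
\item a row with separator $a\to b$ has a wall of colour $a$, and a row
  with separator $Z?$ has no wall with a colour in $Z$;
\item each wall has the same colour as the wall one time unit later, with
  two exceptions, in which the later wall must have colour $b$: the first
  wall of colour $a$ in a row with separator $a\to b$, and the walls with
  a colour in $Z$ in a row with separator $Z\Rightarrow b$.
\end{enumerate}

\begin{lemma}\label{lem:V}
  A universal \TATA for $V_M$ can be computed from $M$. All grids in
  $V_M$ have width at most $N$. For each finite $n$ with $1\leq n\leq N$,
  there is a frame $\Phi_n$ of width $n$, with a periodic sequence of
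  rows, all of whose fillings are in $V_M$, however the flags are set.
\end{lemma}
\begin{proof}
  We extend the automaton for $\Grid$. The transitions that leave a
  control state of $P_M$ carry distinct operations, so one deterministic
  copy can follow the path. It remembers the current operation and the
  colours seen in the current row, and it checks (V2). At each wall, it
  starts a copy that checks the required colour when $x=1$. These
  locations are accepting. Each event also starts a non-accepting copy
  that waits for the separator $\Col\Rightarrow\nm f$, which is used only
  from $\nm{start}$.

  If we read the walls as tokens, the rows of a grid in $V_M$ form a
  faulty run. So Lemma~\ref{lem:tokens}(i) bounds its width. The frame
  $\Phi_n$ is obtained by repeating the run of
  Lemma~\ref{lem:tokens}(ii). Conditions (V1)--(V3) ignore the flags and
  the letters $o$ and $e$.\qed
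\end{proof}

\paragraph{The depth of a \TATA.} Our first lower bound shows that no
construction can make Theorem~\ref{thm:sep} quantitative.

\begin{theorem}\label{thm:depth}
  From $M$ one can compute \ATA $\Aa_M$ and $\Bb_M$ such that, if $M$
  halts, their languages are complementary and every \TATA for
  $\Lw(\Aa_M)$ has depth at least $N$. Hence no computable function of
  the sizes of two complementary \ATA bounds the least depth, or the
  least size, of a \TATA equivalent to the first.
\end{theorem}
\begin{proof}
  Let $\Aa_M$ accept $V_M\cap\Lw(\Gg)$, and let $\Bb_M$ accept
  $\overline{V_M}\cup\Lw(\Gg^C)$. If $N$ is finite, these languages are
  complementary by Lemmas~\ref{lem:finite} and~\ref{lem:V}.
  Lemma~\ref{lem:hard}, applied to $\Phi_N$, gives the bound on the
  depth. A computable upper bound on the depth would give a computable
  bound on $N$.\qed
\end{proof}

\paragraph{The size of a complement.} In Theorem~\ref{thm:depth}, the
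complement has a small \ATA and only the \TATA is large. To show that the
complement itself may be large, we use two classical results on untimed
words.
\begin{itemize}
\item An alternating Büchi automaton with $k$ states has an equivalent
  nondeterministic Büchi automaton with at most $3^k$ states \cite{MH84}.
\item For $\alpha\in\{1,\ldots,n,\#\}^\omega$, consider the directed
  graph on $\{1,\ldots,n\}$ that has an edge $(i,j)$ iff the factor $ij$
  occurs infinitely often in $\alpha$. Let $Q_n$ be the set of words
  whose graph has a cycle, possibly a loop. Every nondeterministic Büchi
  automaton for the complement of $Q_n$ has at least $n!$ states
  \cite{M88,L99}.
\end{itemize}

\begin{theorem}\label{thm:compl}
  From $M$ one can compute a nondeterministic \ATA $\Nn_M$ whose language
  is complementable iff $M$ halts. In that case, every \ATA for the
  complement, with $m$ locations and constants at most $c$, satisfies
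  \[m\,(c+1)\ \geq\ \frac{\log_3(N!/2)}{N+2}.\]
  Hence, given a one-clock Büchi timed automaton, it is undecidable
  whether an \ATA accepts its complement or, equivalently, whether a
  \TATA accepts its language. When an \ATA for the complement exists, no
  computable function of the input bounds its least size.
\end{theorem}
\begin{proof}
  We use a timed version $\Hh$ of the usual automaton for $Q_n$, in which
  columns take the place of states. Its locations are $\nm{wait}$, which
  is initial, $\nm{col}$, and $\nm{jump}$, which is the only accepting
  one. Its transitions are
  \begin{align*}
    \delta(\nm{wait},\sigma)&=x.\nm{wait}\vee x.\nm{col}
      \text{ if $\sigma$ is a wall, and }x.\nm{wait}\text{ otherwise},\\
    \delta(\nm{col},\sigma)&=(x<1\wedge\nm{col})\vee
      (x=1\wedge\gamma_\sigma),\\
    \delta(\nm{jump},\sigma)&=
      \begin{cases}
        x.\nm{col}&\text{if $\sigma$ is a flagged wall,}\\
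        \bot&\text{if $\sigma=e$,}\\
        x.\nm{jump}&\text{otherwise,}
      \end{cases}
  \end{align*}
  where $\gamma_\sigma=x.\nm{col}\vee x.\nm{jump}$ if $\sigma$ is a
  flagged wall, and $\gamma_\sigma=x.\nm{col}$ otherwise. The dual of the
  universal \TATA for $V_M$ is nondeterministic. So we can compute a
  nondeterministic $\Nn_M$ that accepts $\overline{V_M}\cup\Lw(\Hh)$.

  \emph{If $M$ halts, the language is complementable.} Consider the
  reachable positions of index $i$ in the game of $\Hh$ on a grid of
  $V_M$. In $\nm{wait}$ and $\nm{jump}$, the clock value is $0$. In
  $\nm{col}$, it is some $v<1$ such that there is a wall at time
  $\tau_i-v$, and distinct values give distinct columns. So there are at
  most $N+2$ such positions. By Lemma~\ref{lem:unfold}, $\Lw(\Nn_M)$
  equals the \TATA language $\overline{V_M}\cup\Lw(\Hh^{(N+2)})$.

  \emph{Encoding $Q_n$.} Whether or not $M$ halts, let $n$ be finite with
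  $1\leq n\leq N$. Cut $\Phi_n$ into identical \emph{segments} of
  consecutive rows. Clear all flags, and add to each row a letter $o$ in
  column $\frac{n+1}{n+2}$. Given $\alpha=\alpha_1\alpha_2\cdots$, modify
  the first row of the $k$-th segment, for each $k$: if $\alpha_k=\#$,
  replace its $o$ by $e$, and otherwise flag its wall number $\alpha_k$.
  The resulting grid $\beta(\alpha)$ is in $V_M$.

  On $\beta(\alpha)$, a run of $\Hh$ that follows wall number $i$ can
  enter $\nm{jump}$ only in a segment that encodes $i$. If the next
  segment encodes $\#$, the run fails. If it encodes $j$, the run starts
  following wall number $j$, and it can jump again in any later segment
  that encodes $j$. Thus $\Hh$ accepts $\beta(\alpha)$ iff $\alpha$
  contains successive disjoint factors $i_0i_1$, $i_1i_2$, $i_2i_3$,
  \ldots\ for some infinite sequence $(i_k)$ in $\{1,\ldots,n\}$. This
  holds iff $\alpha\in Q_n$.

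  \emph{The lower bound.} Let $\Bb$ be an \ATA for the complement of
  $\Lw(\Nn_M)$, with $m$ locations and constants at most $c$. The
  timestamps of $\beta(\alpha)$ are exactly the multiples of
  $\frac1{n+2}$. If we identify all values above $c$, the clock of $\Bb$
  takes at most $c(n+2)+2$ values on such words. We add an initial state
  for the first event, which comes after a delay of $0$. On these words,
  $\Bb$ then behaves as an untimed alternating Büchi automaton with
  \[k\leq m\,(c(n+2)+2)+1\leq m\,(c+1)(n+2)\]
  states. Make this automaton nondeterministic, and let it read a whole
  segment in one step, with one extra bit to record a visit to an
  accepting state. We obtain a nondeterministic Büchi automaton for the
  complement of $Q_n$ with at most $2\cdot3^k$ states. Therefore
  $2\cdot3^k\geq n!$, and
  \[m\,(c+1)\geq\frac{\log_3(n!/2)}{n+2}.\]
  The right-hand side is $\Omega(\log n)$. If $M$ does not halt, the
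  inequality holds for all $n$, so $\Bb$ cannot exist. If $M$ halts, we
  take $n=N$. A computable bound on the size of $\Bb$ would then give a
  computable bound on $N$.\qed
\end{proof}

\end{document}
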